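# A Short Proof of Linear Convergence for Nonlinear Iterative Hard Thresholding with a Smooth Link

Claude

*Autonomous unpublished manuscript*

## Abstract

We study iterative hard thresholding (IHT) for estimating a sparse vector or a low-rank matrix from nonlinear measurements. Zhang, Yang and Wang (2018) state that IHT converges linearly to the optimal statistical error when the link derivative lies between two positive constants, the design is a restricted isometry, and the noise is sub-Gaussian. We show by a counterexample that these hypotheses do not suffice. We then give a short proof of the corrected theorem, which also assumes that the link derivative is Lipschitz. It keeps their sparse error rate, success probability and step-size range. The sparse proof consists of one thresholding inequality, one bilinear estimate and two applications of Markov's inequality. The same deterministic argument covers matrices, where a standard entropy bound gives the low-rank rate under the same assumptions.

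## 1 Introduction

Consider the observations
$$Y_i=f(\langle X_i,\Theta^*\rangle)+\epsilon_i,\qquad i=1,\dots,n,$$
where $f$ is a known link. The signal $\Theta^*$ is either a vector in $\mathbb R^d$ with at most $s^*$ nonzero entries, or an $m_1\times m_2$ matrix of rank at most $s^*$.

Zhang, Yang and Wang (2018), henceforth ZYW, analyze IHT with truncation level $s\ge 8s^*$. Write $k=2s+s^*$. Their main result, Theorem 3.5, asserts that in the sparse case, with probability at least $1-1/d$ and for all $t$,
$$\|\Theta^{(t)}-\Theta^*\|\le\mu^t\|\Theta^{(0)}-\Theta^*\|+C\sqrt{k\log d/n},\qquad \mu<1. \tag{1.1}$$
Their Theorem 3.6 is the matrix analogue, with statistical error
$$C\sqrt k\,\Big\|\frac1n\sum_{i=1}^n\epsilon_iX_i\Big\|_{\rm op}. \tag{1.2}$$
We take these statements and their hypotheses from the proofs in Appendix B of ZYW, as we did not have the main text. The only condition on the link used there is $0<a\le f'\le b$.

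**We do not prove these statements verbatim, because both are false under those hypotheses.** Lemma B.1 of ZYW treats the weights $f'(\langle X_i,\Theta^{(t)}\rangle)$ as independent of the noise, although $\Theta^{(t)}$ is computed from the noise. Proposition 3.9 shows that this gap cannot be closed without a further hypothesis. Our positive results are as follows.

1. Under the link, design and step-size conditions of ZYW, one deterministic argument controls the iterates for both vectors and matrices (Theorem 3.5). It needs none of the three lemmas that ZYW import.
2. If $f'$ is also Lipschitz, then (1.1) holds with probability at least $1-1/d$ (Theorem 3.6). The proof is elementary, and the Lipschitz constant appears only inside a logarithm.
3. Under the same added hypothesis, the statistical error for matrices is of order $\sqrt{k(m_1+m_2)/n}$ (Theorem 3.7). This is the rate that (1.2) gives for Gaussian ensembles.

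**Related Work.** Blumensath and Davies (2009) analyzed IHT for linear measurements, and Blumensath (2013) extended it to nonlinear ones. Yang et al. (2016) studied the present model with an $\ell_1$ penalty. Jain et al. (2014) and Shen and Li (2018) showed the benefit of taking $s>s^*$.

Our deterministic argument combines two known ideas. The first is to pair the update with the next error, as in the linear analysis of Foucart and Rauhut (2013, Chapter 6). The second is the relative concavity of Liu and Barber (2020). Lemma A.1 is a slightly weaker form of their bound, which we prove directly for vectors and matrices together. Chen and Maleki (2026) give a general convergence theorem for IHT that takes a uniform condition on the gradient as its hypothesis.

Uniform control of gradients of smooth nonconvex losses appears in Mei et al. (2018) and Foster et al. (2018). Our sparse noise bound uses the Gaussian averaging device of Hsu et al. (2012), together with a weighted sum over a lattice that avoids both peeling and a factor $\log n$. Clipping and peeling, which we use only for matrices, are standard; see Negahban et al. (2012).

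**Notation.** We write $\|\cdot\|$ for the Euclidean or Frobenius norm. The norm $\|\cdot\|_{\rm op}$ is the largest absolute entry of a vector, or the largest singular value of a matrix. The set $\mathcal M_r$ consists of the $r$-sparse vectors, or of the matrices of rank at most $r$. We put
$$\|G\|_{(k)}=\sup\{\langle G,V\rangle:V\in\mathcal M_k,\ \|V\|\le1\},$$
so that $\|G\|_{(k)}\le\|G\|$ and $\|G\|_{(k)}\le\sqrt k\,\|G\|_{\rm op}$. Throughout, $s>s^*\ge1$ and $d\ge2$.

## 2 The IHT Algorithm

Let $\ell(\Theta)=\frac1{2n}\sum_i[Y_i-f(\langle X_i,\Theta\rangle)]^2$. Given a step size $\eta>0$, IHT iterates
$$\Theta^{(t+1)}=\mathrm{Trunc}\big(\Theta^{(t)}-\eta\nabla\ell(\Theta^{(t)}),\,s\big),$$
where $\mathrm{Trunc}(\cdot,s)$ keeps the $s$ largest entries in absolute value, or the $s$ largest singular values. Ties are broken arbitrarily.

The starting point is any element of $\mathcal M_s$, as the proofs of ZYW also require. For other starting points, our bounds apply from $\Theta^{(1)}$ onward. We write $\Delta^{(t)}=\Theta^{(t)}-\Theta^*$ and
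$$N(\Theta)=\frac1n\sum_{i=1}^n\epsilon_i\,f'(\langle X_i,\Theta\rangle)\,X_i .$$

## 3 Main Results

The design is deterministic. A random design independent of the noise is handled by conditioning.

**Assumption 3.1.** The link is differentiable, and $0<a\le f'\le b$.

**Assumption 3.2.** For some $\delta\in[0,1)$ and all $V\in\mathcal M_k$,
$$(1-\delta)\|V\|^2\le\frac1n\sum_{i=1}^n\langle X_i,V\rangle^2\le(1+\delta)\|V\|^2.$$

**Assumption 3.3.** The $\epsilon_i$ are independent, and $\mathbb Ee^{u\epsilon_i}\le e^{\sigma^2u^2/2}$ for some $\sigma>0$ and all real $u$. In particular, $\mathbb E\epsilon_i=0$ and $\mathbb E|\epsilon_i|\le\sigma$.

**Assumption 3.4 (not in the proofs of ZYW).** The derivative $f'$ is $L$-Lipschitz for some $L>0$.

Define
$$\lambda=\max\{1-\eta a^2(1-\delta),\ \eta b^2(1+\delta)-1\},\qquad\gamma=\frac12\sqrt{\frac{s^*}{s-s^*}}.$$
Note that $\lambda\ge0$. Our condition on the step size and truncation level is
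$$\lambda<1-\gamma. \tag{3.1}$$

**Theorem 3.5 (Deterministic bound).** Under Assumptions 3.1 and 3.2, for vectors or matrices, every noise realization and every $t\ge0$,
$$(1-\gamma)\|\Delta^{(t+1)}\|\le\lambda\|\Delta^{(t)}\|+\eta\|N(\Theta^{(t)})\|_{(k)}. \tag{3.2}$$
If (3.1) holds, then with $\mu_0=\lambda/(1-\gamma)$ and $t\ge1$,
$$\|\Delta^{(t)}\|\le\mu_0^t\|\Delta^{(0)}\|+\frac{\eta\sqrt k}{1-\gamma-\lambda}\,\max_{j<t}\|N(\Theta^{(j)})\|_{\rm op}. \tag{3.3}$$

Thus, without any added assumption, the matrix statement of ZYW becomes true once the weights $f'$ are kept inside the norm in (1.2).

For the next two theorems, assume (3.1), fix any $\mu\in(\mu_0,1)$, and put
$$c=\frac{(1-\gamma)\mu-\lambda}{\eta}>0,\qquad C_\mu=\frac{\eta}{(1-\gamma)(1-\mu)}.$$

**Theorem 3.6 (Sparse vectors).** Under Assumptions 3.1–3.4 and (3.1), with probability at least $1-1/d$, for all $t\ge0$,
$$\|\Delta^{(t)}\|\le\mu^t\|\Delta^{(0)}\|+8C_\mu b\sigma\sqrt{\frac{k\log\big(2d(1+L\sigma/c)\big)}{n}}.$$

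**Theorem 3.7 (Low-rank matrices).** Under Assumptions 3.1–3.4 and (3.1), with probability at least $1-3e^{-k(m_1+m_2)}$, for all $t\ge0$,
$$\|\Delta^{(t)}\|\le\mu^t\|\Delta^{(0)}\|+C\,C_\mu b\sigma\Big(1+\frac{L\sigma}{c}\Big)\sqrt{\frac{k(m_1+m_2)}{n}},$$
where $C$ is a universal constant.

**Remark 3.8.** ZYW work with $s\ge8s^*$ and $\lambda<4/7$; their matrix proof imposes the latter bound on a quantity at least as large as $\lambda$. In that range $\gamma<1/5$, so (3.1) holds. One may take $\mu=4/5$, or their value $7\lambda/4$ when $\lambda>0$.

Theorem 3.6 then gives (1.1) for every $n$, even if $L$ grows polynomially in $d$. It does not need the separate bound on the design that ZYW assume.

Their range of step sizes is empty unless $\kappa=b^2(1+\delta)/[a^2(1-\delta)]$ is below $11/3$. In contrast, (3.1) holds for any $\kappa$ if
$$\eta=\frac{2}{a^2(1-\delta)+b^2(1+\delta)},\qquad s>s^*\Big(1+\frac{(\kappa+1)^2}{16}\Big).$$

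The next result shows that Assumption 3.4 cannot be dropped, even if the constant in (1.1) is allowed to depend on $f$.

**Proposition 3.9.** Fix $0<a<b$ and $\eta>0$. There exist a $C^1$ link $f$ with $a\le f'\le b$, a constant $c_0>0$, and infinitely many even $n$, each with numbers $x_1,\dots,x_{n/2}$ within $1/n$ of $\sqrt2$, such that the following holds.

Let $X_i=x_ie_1$ for $i\le n/2$, and let the other $X_i$ be any vectors with first coordinate zero. Let $\Theta^*=n^{-1/4}e_1$ and $\Theta^{(0)}=0$, and let the $\epsilon_i$ be independent uniform signs. Then, for any $d$ and $s$, with probability tending to one along these $n$,
$$\inf_{t\ge0}\|\Delta^{(t)}\|\ge c_0n^{-1/4}.$$

**Remark 3.10.** Take $a=0.9$, $b=1.1$, $\eta=1$, $s^*=1$, $s=8$ and $d=n$. Fill the free block of the design with entries $\pm\sqrt2$ so that Assumption 3.2 holds with $\delta=o(1)$. A random choice does this (Foucart and Rauhut, 2013, Chapter 9). All design entries are bounded and $\lambda<4/7$, so the hypotheses of ZYW hold. Yet (1.1) fails as $t\to\infty$, because $\sqrt{\log n/n}=o(n^{-1/4})$.

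The construction also refutes the matrix statement. For $8\times8$ matrices and $s=8$, truncation is the identity, so we may use it with $d=64$. In that case (1.2) is $O_{\mathbb P}(n^{-1/2})$.

**Remark 3.11.** Even for a smooth link, the error term (1.2) is not valid for every noise realization. Suppose $f'(1)\ne f'(-1)$. Let the design consist of the $2m_1m_2$ matrices $\pm\sqrt{m_1m_2}\,E_{jl}$, where $E_{jl}$ are the matrix units, so that $\delta=0$. Let $\Theta^{(0)}=\Theta^*=E_{11}/\sqrt{m_1m_2}$.

If all $\epsilon_i=1$, then (1.2) vanishes. However, $N(\Theta^*)$ is a nonzero multiple of $E_{11}$, so $\Theta^{(1)}\neq\Theta^*$. This is why (3.3) and Theorem 3.7 replace (1.2).

## A Proof of the Main Results

Sections A.1 and A.2 form the complete proof of the sparse theorem. Section A.3 is needed only for the explicit matrix rate.

### A.1 Proof of Theorem 3.5

We begin with the effect of truncation.

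**Lemma A.1.** For any $Z$, let $\Theta^+=\mathrm{Trunc}(Z,s)$ and $\Delta^+=\Theta^+-\Theta^*$. Then
$$(1-\gamma)\|\Delta^+\|^2\le\langle Z-\Theta^*,\Delta^+\rangle.$$

*Proof.* Put $R=Z-\Theta^+$ and $\tau=\|R\|_{\rm op}$. Since $Z-\Theta^*=\Delta^++R$, it suffices to show that $|\langle R,\Delta^+\rangle|\le\gamma\|\Delta^+\|^2$. We may assume $\tau>0$.

Let $P$ be the orthogonal projection onto the support of $R$, or onto its column space. Then $PR=R$ and $P\Theta^+=0$. Hence $P\Delta^+=-P\Theta^*\in\mathcal M_{s^*}$, and
$$|\langle R,\Delta^+\rangle|=|\langle R,P\Delta^+\rangle|\le\tau\sqrt{s^*}\,\|P\Delta^+\|.$$
Next, $\Theta^+$ has $s$ entries, or singular values, of size at least $\tau$. Its distance from $\mathcal M_{s^*}$ is therefore at least $\tau\sqrt{s-s^*}$ (for matrices, by the Eckart–Young theorem). Thus
$$\|(I-P)\Delta^+\|=\|\Theta^+-(I-P)\Theta^*\|\ge\tau\sqrt{s-s^*}.$$
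Together these give
$$|\langle R,\Delta^+\rangle|\le2\gamma\,\|P\Delta^+\|\,\|(I-P)\Delta^+\|\le\gamma\|\Delta^+\|^2.\qquad\square$$

Now let $Z=\Theta^{(t)}-\eta\nabla\ell(\Theta^{(t)})$. By the mean value theorem, there are weights $w_i\in[a^2,b^2]$ such that
$$Z-\Theta^*=(I-\eta A)\Delta^{(t)}+\eta N(\Theta^{(t)}),\qquad AV:=\frac1n\sum_iw_i\langle X_i,V\rangle X_i.$$
The span of $\Delta^{(t)}$ and $\Delta^{(t+1)}$ lies in $\mathcal M_k$, because its elements are linear combinations of $\Theta^{(t)}$, $\Theta^{(t+1)}$ and $\Theta^*$. On this span, Assumption 3.2 gives $|\langle(I-\eta A)V,V\rangle|\le\lambda\|V\|^2$. Since $A$ is symmetric, the associated bilinear form on the span has norm at most $\lambda$.

Lemma A.1 therefore yields
$$(1-\gamma)\|\Delta^{(t+1)}\|^2\le\lambda\|\Delta^{(t)}\|\,\|\Delta^{(t+1)}\|+\eta\|N(\Theta^{(t)})\|_{(k)}\|\Delta^{(t+1)}\|.$$
This proves (3.2), and summing a geometric series gives (3.3). $\square$

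### A.2 Proof of Theorem 3.6

Suppose that for some $r$,
$$\|N(\Theta)\|_{(k)}\le c\|\Theta-\Theta^*\|+r\qquad\text{for all }\Theta\in\mathcal M_s. \tag{A.1}$$
Then (3.2) gives $\|\Delta^{(t+1)}\|\le\mu\|\Delta^{(t)}\|+\eta r/(1-\gamma)$, and hence
$$\|\Delta^{(t)}\|\le\mu^t\|\Delta^{(0)}\|+C_\mu r. \tag{A.2}$$
Since (A.1) is uniform in $\Theta$, the dependence of the iterates on the noise is harmless. The theorem follows from the next lemma, in which $\nu=b\sigma/\sqrt n$ and $Q=2d(1+L\sigma/c)$.

**Lemma A.2.** In the sparse case, (A.1) holds with $r=8\nu\sqrt{k\log Q}$, with probability at least $1-1/d$.

*Proof.* We bound $N$ at a fixed point, then on a lattice, and then everywhere.

For fixed $\Theta$ and $V\in\mathcal M_k$, Assumptions 3.1–3.3 give $\mathbb Ee^{\langle N(\Theta),V\rangle}\le e^{\nu^2\|V\|^2}$. Take $V=g/(2\nu)$, where $g$ is a standard Gaussian vector on a set $S$ of $\min\{k,d\}$ coordinates. Averaging over $g$ gives
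$$\mathbb E\exp\frac{\|N(\Theta)_S\|^2}{8\nu^2}\le\mathbb Ee^{\|g\|^2/4}\le2^{k/2}.$$
There are at most $d^k$ such sets, so
$$\mathbb E\exp\frac{\|N(\Theta)\|_{(k)}^2}{8\nu^2}\le(\sqrt2\,d)^k.$$

Let $K=4L\sigma d^2$, $h=\nu/K$ and $\Lambda=h\mathbb Z^d\cap\mathcal M_k$, and define
$$W=\sum_{z\in\Lambda}\exp\frac{\|N(\Theta^*+z)\|_{(k)}^2-c^2\|z\|^2}{8\nu^2}.$$
Sum over the support of $z$ and use $\sum_{j\in\mathbb Z}e^{-\alpha j^2}\le1+\sqrt{\pi/\alpha}$ in each coordinate. This gives
$$\mathbb EW\le(\sqrt2\,d)^k\,d^k\Big(1+\frac{\sqrt{8\pi}\,K}{c}\Big)^k\le\big(29d^4(1+L\sigma/c)\big)^k\le\frac{Q^{6k}}{2d}.$$
By Markov's inequality, $W\le Q^{6k}$ with probability at least $1-1/(2d)$. On this event every term of $W$ is at most $Q^{6k}$, so
$$\|N(\Theta^*+z)\|_{(k)}\le c\|z\|+7\nu\sqrt{k\log Q}\qquad\text{for all }z\in\Lambda. \tag{A.3}$$

By Assumption 3.4, the map $N$ is Lipschitz with constant $\frac Ln\sum_i|\epsilon_i|\|X_i\|^2$. Assumption 3.2, applied to the coordinate vectors, bounds the mean of this constant by $2L\sigma d$. By Markov's inequality again, the constant is at most $K$ with probability at least $1-1/(2d)$.

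Suppose both events hold, and let $\Theta\in\mathcal M_s$. Round each coordinate of $\Theta-\Theta^*$ toward zero to obtain $z\in\Lambda$. Then $\|z\|\le\|\Theta-\Theta^*\|$ and
$$\|N(\Theta)-N(\Theta^*+z)\|\le Kh\sqrt k=\nu\sqrt k.$$
Since $\log Q\ge1$, adding this to (A.3) proves the lemma. $\square$

### A.3 Proof of Theorem 3.7

Put $H=k(m_1+m_2)$, $\nu=b\sigma/\sqrt n$ and $B=\{V\in\mathcal M_k:\|V\|\le1\}$. Below, $C$ denotes universal constants. By (A.2), it suffices to prove (A.1) with $r=C\nu(1+L\sigma/c)\sqrt H$. We use two standard results.

- **Covering** (Candès and Plan, 2011, Lemma 3.1). For $0<\varepsilon\le1$, the matrices in $\mathcal M_k$ of unit norm have an $\varepsilon$-net of size at most $(9/\varepsilon)^{(m_1+m_2+1)k}$. Discretizing the radius as well, the covering numbers of $B$ satisfy $\log\mathcal N(B,\varepsilon)\le CH\log(2/\varepsilon)$.
- **Dudley's inequality** (Vershynin, 2018, Theorem 8.1.6). Suppose a process on a metric space $(T,\rho)$ satisfies $\|G_x-G_y\|_{\psi_2}\le K_0\rho(x,y)$, where $\|\cdot\|_{\psi_2}$ is the sub-Gaussian norm. Then, with probability at least $1-2e^{-u^2}$,
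$$\sup_{x,y}|G_x-G_y|\le CK_0\Big(\int_0^\infty\!\sqrt{\log\mathcal N(T,\varepsilon)}\,d\varepsilon+u\,\mathrm{diam}\,T\Big).$$

Fix $R>0$ and let $M=2b\sigma/(cR)$. Let $\chi$ clip a real number to $[-M,M]$, and put $\psi(v)=(|v|-M)_+$, so that $\psi(v)\le v^2/(4M)$. For $U,V\in B$, write $v_i=\langle X_i,V\rangle$ and $p_i=f'(\langle X_i,\Theta^*+RU\rangle)$, and define
$$G(U,V)=\frac1n\sum_i\Big[\epsilon_i\,p_i\,\chi(v_i)+b\big(|\epsilon_i|-\mathbb E|\epsilon_i|\big)\psi(v_i)\Big].$$
Since $|v-\chi(v)|=\psi(v)$ and $\frac1n\sum_iv_i^2\le2$,
$$\langle N(\Theta^*+RU),V\rangle\le G(U,V)+\frac{b\sigma}{2M}=G(U,V)+\frac{cR}4. \tag{A.4}$$

When $(U,V)$ is replaced by $(U',V')$, each of $p_i\chi(v_i)$ and $b\psi(v_i)$ changes by at most
$$b\,|\langle X_i,V-V'\rangle|+LRM\,|\langle X_i,U-U'\rangle|,\qquad LRM=2bL\sigma/c.$$
Any $D\in\mathcal M_{2k}$ is a sum of two orthogonal elements of $\mathcal M_k$, so $\frac1n\sum_i\langle X_i,D\rangle^2\le4\|D\|^2$. The variables $\epsilon_i$ and $|\epsilon_i|-\mathbb E|\epsilon_i|$ are centered, with sub-Gaussian norm at most $C\sigma$. Independence over $i$ now gives
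$$\|G(U,V)-G(U',V')\|_{\psi_2}\le C\nu(1+L\sigma/c)\big(\|U-U'\|+\|V-V'\|\big).$$
Also $G(U,0)=0$. The two cited results therefore show that, with probability at least $1-2e^{-u^2}$,
$$\sup_{B\times B}G\le K_1(\sqrt H+u),\qquad K_1=C\nu(1+L\sigma/c).$$
Here $K_1$ does not depend on $R$.

Apply this for each $j\ge0$ with $R=R_j=2^j\cdot8K_1\sqrt H/c$ and $u=2^j\sqrt H$. Then $K_1(\sqrt H+u)\le cR_j/4$, and the total failure probability is at most $2\sum_je^{-4^jH}\le3e^{-H}$.

Outside the failure event, (A.4) gives $\|N(\Theta)\|_{(k)}\le cR_j/2$ whenever $\Theta\in\mathcal M_s$ and $\|\Theta-\Theta^*\|\le R_j$. The least such $j$ satisfies $R_j\le R_0+2\|\Theta-\Theta^*\|$. This proves (A.1) with $r=4K_1\sqrt H$. $\square$

## B Proof of Proposition 3.9

The first gradient step encodes the noise in one real number. We choose the link so that this number is a stationary point.

Fix $p\in(a,b)$ with $q:=\eta p^2\ne1$, and put $\theta^*=n^{-1/4}$. Sums over $i$ below run over $i\le n/2$. The first coordinate of $\nabla\ell(\Theta)$ depends only on $\theta=\Theta_1$, and equals
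$$g(\theta)=\frac1n\sum_i\big[f(x_i\theta)-f(x_i\theta^*)-\epsilon_i\big]f'(x_i\theta)\,x_i.$$
For $\epsilon\in\{\pm1\}^{n/2}$, define
$$\theta_\epsilon=\frac{\eta p}n\sum_i(px_i\theta^*+\epsilon_i)x_i,\qquad r_{i,\epsilon}=\big[px_i(\theta_\epsilon-\theta^*)-\epsilon_i\big]x_i.$$

**The design.** As polynomials in $(x_1,\dots,x_{n/2})$, the expressions $x_i\theta_\epsilon$ are pairwise distinct. Indeed, the cubic part determines $i$, and the quadratic part then determines $\epsilon$. They also differ from the linear polynomials $x_i\theta^*$. We can therefore choose the $x_i$ within $1/n$ of $\sqrt2$ so that all the numbers $x_i\theta_\epsilon$ and $x_i\theta^*$ are distinct.

Let $\mathcal E=\{\epsilon:|\sum_i\epsilon_ix_i|\le n^{2/3}\}$. By Chebyshev's inequality, $\mathbb P(\mathcal E)\to1$. Uniformly on $\mathcal E$,
$$\theta_\epsilon=(q+o(1))\theta^*,\qquad|r_{i,\epsilon}|=\sqrt2+o(1),\qquad\tau_\epsilon:=\frac{\sum_ir_{i,\epsilon}}{\sum_i|r_{i,\epsilon}|}=O(n^{-1/4}).$$

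**The link.** Let $\phi(u)=u(1-u^2)^2$ on $[-1,1]$, and $\phi=0$ elsewhere. This function is $C^1$, with $\phi(0)=0$, $\phi'(0)=1$ and $|\phi'|\le1$. Put
$$F_n(u)=-p\sum_{\epsilon\in\mathcal E}\sum_i\tau_\epsilon\,\mathrm{sign}(r_{i,\epsilon})\;h\,\phi\Big(\frac{u-x_i\theta_\epsilon}{h}\Big).$$
Choose $h=h_n>0$ so small that the bumps have disjoint supports and avoid the points $x_i\theta^*$. Then $\sup|F_n'|=O(n^{-1/4})$. For large $n$ and small $h$, these supports and points lie in $I_n=[n^{-1/4}/A,\,An^{-1/4}]$, where $A>1$ does not depend on $n$.

Take a sequence of even $n$ that starts high enough and grows so fast that the $I_n$ are disjoint and $\sum_nn^{-1/4}<\infty$. Define
$$f(u)=pu+\sum_nF_n(u).$$
The series and its derivative converge uniformly, so $f$ is $C^1$. Moreover, $a\le f'\le b$ and $f'(0)=p$. For each $n$ in the sequence and each $\epsilon\in\mathcal E$, we have $f(u)=pu$ at the points $0$, $x_i\theta^*$ and $x_i\theta_\epsilon$, while
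$$f'(x_i\theta_\epsilon)=p\big(1-\tau_\epsilon\,\mathrm{sign}(r_{i,\epsilon})\big).$$

**The iterates.** When the realized noise $\epsilon$ lies in $\mathcal E$, these identities give
$$-\eta g(0)=\theta_\epsilon,\qquad g(\theta_\epsilon)=\frac pn\Big(\sum_ir_{i,\epsilon}-\tau_\epsilon\sum_i|r_{i,\epsilon}|\Big)=0.$$
Thus a gradient step sends both $0$ and $\theta_\epsilon$ to $\theta_\epsilon$. Truncation either keeps this coordinate or sets it to zero. By induction, $\Theta^{(t)}_1\in\{0,\theta_\epsilon\}$ for every $t$, and so
$$\inf_{t\ge0}\|\Delta^{(t)}\|\ge\min\{1,\ |q-1|-o(1)\}\,n^{-1/4}.$$
The proposition follows with $c_0=\frac12\min\{1,|q-1|\}$. $\square$
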